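\documentclass[conference,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uG}{u_{\mathrm{G}}}
\newcommand{\vG}{v_{\mathrm{G}}}

\begin{document}

\title{A Lattice Potential Theory of Spatially-Coupled Systems
with High-Dimensional Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the exact density evolution of vector systems coupled on a $K$-dimensional cube of size $L$ by a uniform window of width $W$. The two update maps are Lipschitz gradients, one of them of a convex function, and they need not preserve any order. Let $\gamma$ be the product of their Lipschitz constants, and fix the boundary to a fixed-point that globally minimizes the potential. It is shown that the uniform state is the only fixed-point once $K$ exceeds an absolute constant times $\sqrt{\gamma}+\gamma(L+W)/W^{2}$. Counterexamples show that the order $\sqrt{\gamma}$ is optimal over this class, that the scale $W^{2}$ for $L$ is optimal up to a logarithmic factor, and that no fixed dimension suffices for all systems.
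\end{abstract}

\section{Introduction}
Kudekar et al.~\cite{Kudekar11} established {\em threshold saturation}: on the erasure channel, belief propagation on a spatially-coupled (SC) low-density parity-check ensemble attains the maximum-a-posteriori threshold of the uncoupled ensemble. The same effect occurs in compressed sensing~\cite{Donoho12} and in mean-field models~\cite{Hassani12}. It is therefore natural to ask which properties of a system are responsible for it.

The general proofs known to us use two properties of the density evolution (DE): it has a potential function, and it preserves a partial order. With one-dimensional coupling, scalar systems were treated in \cite{Yedla14,Kudekar12} and vector systems in \cite{Yedla12}. Multi-dimensional coupling was introduced in \cite{Ohashi13}. Kasai~\cite{Kasai26} recently proved saturation for order-preserving vector systems in every dimension, even when the known region is bounded. In these proofs the order reduces the problem to a monotone spatial profile, which is then translated.

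Takeuchi, Tanaka, and Kasai~\cite{Takeuchi13} proposed a theory in which convexity of one generating function takes the place of the order. They replaced the DE by a partial differential equation. Their main theorem \cite[Theorem~2]{Takeuchi13} asserts that, in any dimension $K$ and in the limit of vanishing diffusion, this equation has only the uniform stationary solution if the boundary is fixed to the unique minimizer of the potential. They inferred that the SC system reaches the optimal performance at every position, and that all dimensions give the same improvement. The error of the approximation was not controlled.

This paper treats the DE of \cite{Takeuchi13} without approximation. Let $L$ be the size of the system, $W$ the width of the window, and $\gamma$ the product of the Lipschitz constants of the two update maps. There are three contributions.
(i) Suppose that one generating function is convex, that $\gamma<\infty$, and that the boundary is fixed to a fixed-point that globally minimizes the potential. If $K>c_{0}(\sqrt{\gamma}+\gamma(L+W)/W^{2})$, with an absolute constant $c_{0}$, the uniform state is the only fixed-point. It attracts every initial state, provided that the iteration is damped or the other generating function is convex too (Theorem~\ref{theorem1}). The minimizer need not be unique or stable, and the condition involves neither a potential gap nor the number of state variables.
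(ii) For every $K$, there is a system satisfying the hypotheses of \cite{Takeuchi13} whose DE has a non-uniform fixed-point for all large $W$ and $L/W$ (Theorem~\ref{theorem2}). So the uniqueness asserted for the continuum equation does not carry over to the DE in any fixed dimension, and a higher dimension can be strictly better than a lower one.
(iii) Among conditions that depend on the system only through $\gamma$, the order $\sqrt{\gamma}$ in (i) is optimal, and the scale $W^{2}$ for $L$ is optimal up to a factor $(\log W)^{2}$ (Theorem~\ref{theorem3}).
The order-preserving results cited above need no such restrictions on $K$ and $L$. By (ii) and (iii), the restrictions are the price of dropping the order for the uniform window.

The proof of (i) dilates the profile instead of translating it. This idea is due to Derrick~\cite{Derrick64} and Pohozaev~\cite{Pohozaev65}, and versions for nonlocal equations on $\R^{K}$ appear in \cite{deLaire11,RosOton15}. The new step is a bound, uniform in $K$, on the commutator of a lattice dilation with the coupling window.

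\section{System Model}
\subsection{Notation}
We write $[i:j]=\{i,\ldots,j\}$. The Euclidean norm is $|\cdot|$, while $|\cdot|_{1}$ and $|\cdot|_{\infty}$ are the sum and maximum norms. A field is a map from $\Z^{K}$ to $\R^{N}$, and functions act on fields pointwise. A sum without an index runs over $\Z^{K}$. The $\ell^{2}$ inner product and norm of fields are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $\alpha\in[1:K]$, let $(T_{\alpha}f)(x)=f(x+e_{\alpha})$ and $d_{\alpha}=T_{\alpha}-1$. The Fourier multiplier of a convolution $B$ is $\hat{B}(k)$, $k\in[-\pi,\pi]^{K}$, with $\hat{T}_{\alpha}=e^{ik_{\alpha}}$.

The convex conjugate of $G$ is $G^{*}$. We use the following standard facts about a convex function $G$ on $\R^{N}$. If $G$ is differentiable, $u$ is a subgradient of $G^{*}$ at $\nabla G(u)$. The gradient of $G$ is $\lambda$-Lipschitz if and only if $G^{*}-|\cdot|^{2}/(2\lambda)$ is convex, and in that case
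\begin{equation} \label{cocoercive}
G(u')-G(u)-\nabla G(u)\cdot(u'-u)\geq\frac{1}{2\lambda}|\nabla G(u')-\nabla G(u)|^{2}.
\end{equation}

\subsection{Uncoupled System}
Two functions $F,G\in C^{1}(\R^{N})$ generate the uncoupled DE
\[
v(t)=\nabla G(u(t)),\qquad u(t+1)=\nabla F(v(t)).
\]

\begin{assumption} \label{assumption1}
The function $G$ is convex. The maps $\nabla F$ and $\nabla G$ are Lipschitz on $\R^{N}$ with constants $\lambda_{F},\lambda_{G}>0$.
\end{assumption}

We call $\gamma=\lambda_{F}\lambda_{G}$ the {\em gain}. If $G$ is strongly convex with modulus $m_{G}$, we put $\kappa=\lambda_{G}/m_{G}$. Otherwise we put $\kappa=\infty$.

\begin{definition}[Potential \cite{Yedla12,Takeuchi13}]
The potential and the dual potential are
\[
V(u)=G^{*}(\nabla G(u))-F(\nabla G(u)),\qquad
\tilde{V}(v)=v\cdot\nabla F(v)-F(v)-G(\nabla F(v)),
\]
where $G^{*}(\nabla G(u))=u\cdot\nabla G(u)-G(u)$.
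\end{definition}

\begin{assumption} \label{assumption2}
The pair $(\uG,\vG)$ is a fixed-point (FP) of the uncoupled DE, and $V(u)\geq V(\uG)$ for all $u\in\R^{N}$.
\end{assumption}

If $\nabla F$ or $\nabla G$ is bounded, it is enough that $\uG$ minimizes $V$ over the FPs. This is explained after Lemma~\ref{lemma_descent}.

\subsection{General Spatially-Coupled System}
Let $K,L,W\geq1$ be integers, and put
\[
\Omega=[-L+1:L-1]^{K},\qquad w=2W+1,\qquad
A=\prod_{\alpha=1}^{K}A_{\alpha},\qquad A_{\alpha}=\frac{1}{w}\sum_{m=-W}^{W}T_{\alpha}^{m}.
\]
The window has variance $\sigma^{2}=W(W+1)/3$ in each direction. A {\em state} is a field $u$ that equals $\uG$ outside $\Omega$. It determines the following fields on $\Z^{K}$:
\[
p=\nabla G(u),\qquad v=Ap,\qquad q=\nabla F(v),\qquad r=1_{\Omega}(u-Aq).
\]
We consider the iteration
\begin{equation} \label{DE}
u(t+1)=u(t)-\eta\,r(t),\qquad 0<\eta\leq1.
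\end{equation}
For $\eta=1$ this is the coupled DE of \cite{Takeuchi13}, namely $u(t+1)=A\nabla F(A\nabla G(u(t)))$ on $\Omega$. For $\eta<1$ it is a damped version with the same FPs. We call $\eta$ {\em admissible} if $F$ is convex or $\eta<2/(1+\gamma)$.

In Sections~\ref{sec_dilation} and \ref{sec_potential}, both assumptions are in force and the system is normalized as follows. Replace $G(u)$ by $G(\uG+u)-G(\uG)-\vG\cdot u$, and treat $F$ in the same way. This translates the DE and changes $V$ by a constant. Then replace $G(u)$ and $F(v)$ by $G(su)$ and $F(v/s)$, with $s=\lambda_{G}^{-1/2}$. This only rescales the variables. We obtain
\[
\uG=\vG=0,\qquad F(0)=G(0)=G^{*}(0)=0,\qquad \lambda_{G}=1,\qquad \lambda_{F}=\gamma.
\]
All five fields are now finitely supported. Moreover,
\begin{equation} \label{positivity}
U:=G^{*}-F\geq0\quad\mbox{on }\R^{N}.
\end{equation}
Indeed, Assumption~\ref{assumption2} gives (\ref{positivity}) on the image of $\nabla G$. This image contains the relative interior of the domain of $G^{*}$, and the inequality extends to the whole domain along segments \cite[Theorems 23.4 and 7.5]{Rockafellar70}.

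\section{Lattice Dilation} \label{sec_dilation}
The energy of a state is the coupled potential of \cite{Yedla12},
\[
H=\sum\{G^{*}(p)-F(Ap)\}.
\]
We measure the roughness of a field by $Q(f)=\|f\|^{2}-\|Af\|^{2}$. Since $\hat{A}^{2}<1$ almost everywhere, $Q(f)>0$ for every finitely supported $f\neq0$.

\begin{lemma} \label{lemma_energy}
For every state, and every convolution $B$ with a finitely supported probability distribution,
\begin{equation} \label{energy_bounds}
H\geq\sum U(v)+\frac{1}{2}Q(p),\qquad H\geq\sum\{F(Bp)-F(Ap)\}.
\end{equation}
If $F$ is convex, then also $Q(q)\leq2\min(\gamma,\kappa)H$.
\end{lemma}
\begin{IEEEproof}
Jensen's inequality for $G^{*}-|\cdot|^{2}/2$ gives $\sum G^{*}(p)\geq\sum G^{*}(Bp)+(\|p\|^{2}-\|Bp\|^{2})/2$. Taking $B=A$ gives the first bound, and (\ref{positivity}) gives the second.

If $F$ is convex, then $F(v)=q\cdot v-F^{*}(q)$. Since $A$ is symmetric,
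\[
H=\sum\{G^{*}(p)+F^{*}(q)-p\cdot Aq\}\geq\sum\{F^{*}(q)-G(Aq)\}.
\]
By (\ref{positivity}), $G\leq F^{*}$. So the last sum is at least $\sum\{F^{*}(q)-F^{*}(Aq)\}\geq Q(q)/(2\gamma)$. It is also at least $\sum\{G(q)-G(Aq)\}\geq Q(q)/(2\kappa)$.
\end{IEEEproof}

The generator of dilations about a corner of $\Omega$ is
\[
D=\sum_{\alpha=1}^{K}(x_{\alpha}+L)\,d_{\alpha}.
\]
Summation by parts gives $\sum Df=-K\sum f$ for finitely supported $f$. The commutator $C=AD-DA$ is a convolution:
\[
C=\sum_{\alpha=1}^{K}\Bigl(\frac{1}{w}\sum_{m=-W}^{W}mT_{\alpha}^{m}\Bigr)d_{\alpha}\prod_{\beta\neq\alpha}A_{\beta}.
\]
Although $C$ has $K$ terms, its size does not grow with $K$. In this section, the constants implied by $\lesssim$ and $O(\cdot)$ are absolute.

\begin{lemma} \label{lemma_multiplier}
Let $\xi\in\R^{K}$ have the entries $\xi_{\alpha}=\sigma|e^{ik_{\alpha}}-1|$. Then
\begin{equation} \label{multiplier1}
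|\xi|^{2}\hat{A}^{2}\leq1-\hat{A}^{2}\leq|\xi|^{2},\qquad |\hat{C}|\leq2(1-\hat{A}^{2}).
\end{equation}
Let $j$ be an integer with $1\leq j\leq W/4$, let $\tau=2j/w$, and let $B$ be the operator $A$ with $W-j$ in place of $W$. Then
\begin{equation} \label{multiplier2}
|\hat{B}-\hat{A}|\lesssim\tau(1-\hat{A}^{2})^{1/2},\qquad
|\hat{B}-\hat{A}+\tau\hat{C}|\lesssim\tau^{2}|\xi|(1-\hat{A}^{2})^{1/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
First let $K=1$. Put $y=k/2$ and $z=wy$, and let $m,m'$ be independent and uniform on $[-W:W]$. The multipliers of $A$ and $C$ are
\begin{equation} \label{symbols}
a=\E\cos mk=\frac{\sin z}{w\sin y},\qquad
\chi=i(e^{ik}-1)\E[m\sin mk]=e^{iy}(\cos z-a\cos y).
\end{equation}
We claim that
\begin{equation} \label{decay}
a^{2}(1+\xi^{2})\leq1.
\end{equation}
We have $a^{-2}=1+h(y)\sin^{2}y$, with $h(y)=w^{2}\csc^{2}wy-\csc^{2}y$, and $\xi^{2}=\frac{1}{3}(w^{2}-1)\sin^{2}y$. So we need $h\geq(w^{2}-1)/3$. The function $\psi(y)=\csc^{2}y-y^{-2}=\sum_{n\neq0}(y+n\pi)^{-2}$ is even and convex on $(-\pi,\pi)$, with $\psi(0)=1/3$. For $|y|<\pi/w$ this gives $h=w^{2}\psi(wy)-\psi(y)\geq(w^{2}-1)/3$. For $\pi/w\leq|y|\leq\pi/2$ we have $|\sin y|\geq2/w$, and so $h\geq3w^{2}/4$. This proves (\ref{decay}). In the other direction, $1-a^{2}=\frac{1}{2}\E|e^{imk}-e^{im'k}|^{2}\leq\xi^{2}$.

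If $|a|\leq1/2$, then $|\chi|\leq1+|a|\leq2(1-a^{2})$. If $|a|>1/2$, the Cauchy--Schwarz inequality and (\ref{decay}) give
\[
|\chi|\leq\xi(\E\sin^{2}mk)^{1/2}\leq\xi(1-a^{2})^{1/2}\leq2(1-a^{2}).
\]

For general $K$, a subscript $\alpha$ denotes evaluation at $k_{\alpha}$. Then $\hat{A}=\prod_{\alpha}a_{\alpha}$ and $\hat{C}=\sum_{\alpha}\chi_{\alpha}\prod_{\beta\neq\alpha}a_{\beta}$. The first part of (\ref{multiplier1}) follows from $\prod_{\alpha}(1+\xi_{\alpha}^{2})\geq1+|\xi|^{2}$ and $1-\prod_{\alpha}a_{\alpha}^{2}\leq\sum_{\alpha}(1-a_{\alpha}^{2})$. For the second part we may assume $\hat{A}\neq0$, by continuity. Write $|a_{\alpha}|=e^{-t_{\alpha}}$ and $t=\sum_{\alpha}t_{\alpha}$. Then
\[
|\hat{C}|\leq4e^{-t}\sum_{\alpha}\sinh t_{\alpha}\leq4e^{-t}\sinh t=2(1-\hat{A}^{2}).
\]

For (\ref{multiplier2}), return to $K=1$. Let $S(z)=(\sin z)/z$ and $s=\min(z^{2},1)$. The multipliers of $A$ and $B$ are $a=\frac{y}{\sin y}S(z)$ and $b=\frac{y}{\sin y}S((1-\tau)z)$, where $1/w\leq\tau\leq1/4$. Since $|zS'(z)|\lesssim s$ and $|z^{2}S''(z)|\lesssim|z|\sqrt{s}$,
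\[
|b-a|\lesssim\tau s,\qquad b-a=-\tau\frac{y}{\sin y}zS'(z)+O(\tau^{2}|z|\sqrt{s}).
\]
By (\ref{symbols}),
\[
\chi=e^{iy}\{zS'(z)+S(z)(1-y\cot y)\}=\frac{y}{\sin y}zS'(z)+O(|y|s+y^{2}|S(z)|).
\]
The last error is $O(|z|\sqrt{s}/w)$. Hence $|b-a+\tau\chi|\lesssim\tau^{2}|z|\sqrt{s}$. Also, $\xi$ is comparable to $|z|$. Applying (\ref{decay}) to both windows thus gives $|a|,|b|\leq e^{-cs}$, with an absolute constant $c>0$.

For general $K$, put $\Sigma=\sum_{\alpha}s_{\alpha}$. Expand $\prod_{\alpha}(a_{\alpha}+\lambda(b_{\alpha}-a_{\alpha}))$ to first order in $\lambda\in[0,1]$. Because $s_{\alpha}\leq1$, a product of all but at most two of the factors is $O(e^{-c\Sigma})$. Therefore
\[
\hat{B}-\hat{A}=\sum_{\alpha}(b_{\alpha}-a_{\alpha})\prod_{\beta\neq\alpha}a_{\beta}+O(\tau^{2}\Sigma^{2}e^{-c\Sigma}).
\]
The sum is $O(\tau\Sigma e^{-c\Sigma})$. By the Cauchy--Schwarz inequality, it also equals $-\tau\hat{C}+O(\tau^{2}|\xi|\sqrt{\Sigma}\,e^{-c\Sigma})$. Finally, $\sqrt{\Sigma}\lesssim|\xi|$, and
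\[
\Sigma^{n/2}e^{-c\Sigma}\lesssim(1-e^{-2c\Sigma})^{1/2}\leq(1-\hat{A}^{2})^{1/2}\qquad\mbox{for }n\in[1:4].
\]
These estimates imply (\ref{multiplier2}).
\end{IEEEproof}

\begin{lemma} \label{lemma_commutator}
Every state satisfies $-\langle q,Cp\rangle\lesssim(\sqrt{\gamma}+\gamma/W)H$. If $F$ is convex, then $|\langle q,Cp\rangle|\leq4\sqrt{\min(\gamma,\kappa)}\,H$.
\end{lemma}

For non-convex $F$, the square root arises as in Glaeser's inequality~\cite{Glaeser63}. The energy stays non-negative when the window is narrowed, so its first derivative in the width is controlled by its value and its second derivative.

\begin{IEEEproof}
By (\ref{multiplier1}), $|\langle q,Cp\rangle|\leq2\sqrt{Q(p)Q(q)}$. The convex case follows from Lemma~\ref{lemma_energy}.

In general, $|d_{\alpha}q|\leq\gamma|d_{\alpha}v|$ pointwise, and (\ref{multiplier1}) gives
\begin{equation} \label{gradients}
\sigma^{2}\sum_{\alpha}\|d_{\alpha}v\|^{2}\leq Q(p)\leq2H,\qquad
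Q(q)\leq\sigma^{2}\sum_{\alpha}\|d_{\alpha}q\|^{2}\leq2\gamma^{2}H.
\end{equation}
Thus $|\langle q,Cp\rangle|\leq4\gamma H$, which suffices if $\gamma\leq64$ or $W\leq8$. Otherwise, take $j=\lceil W/\sqrt{\gamma}\rceil\leq W/4$ in Lemma~\ref{lemma_multiplier}. By (\ref{energy_bounds}), (\ref{multiplier2}), and (\ref{gradients}),
\[
H\geq\langle q,(B-A)p\rangle-\frac{\gamma}{2}\|(B-A)p\|^{2}=-\tau\langle q,Cp\rangle+O(\gamma\tau^{2}H).
\]
Divide by $\tau$, and use $2/(3\sqrt{\gamma})\leq\tau\leq1/\sqrt{\gamma}+1/W$.
\end{IEEEproof}

With a sufficiently large absolute constant $c_{0}$, define
\begin{equation} \label{K0}
K_{0}=\begin{cases}
4\sqrt{\min(\gamma,\kappa)}+6\gamma(L+W)/W^{2} & \mbox{if $F$ is convex,}\\
c_{0}\left(\sqrt{\gamma}+\gamma(L+W)/W^{2}\right) & \mbox{otherwise.}
\end{cases}
\end{equation}

\begin{proposition} \label{proposition1}
Every state satisfies $(K-K_{0})H\leq-\langle r,Dp\rangle$.
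\end{proposition}
\begin{IEEEproof}
The coefficient $x_{\alpha}+L$ is positive on $\Omega$. It vanishes when $x\notin\Omega$ and $x+e_{\alpha}\in\Omega$. Hence $Dp$ and $D(G^{*}(p))$ are supported in $\Omega$, and
\begin{equation} \label{split}
\langle r,Dp\rangle=\langle u,Dp\rangle-\langle q,ADp\rangle
=\langle u,Dp\rangle-\langle q,Dv\rangle-\langle q,Cp\rangle.
\end{equation}
Convexity gives $u\cdot d_{\alpha}p\leq d_{\alpha}(G^{*}(p))$, so that $\langle u,Dp\rangle\leq-K\sum G^{*}(p)$. Next,
\[
|q\cdot d_{\alpha}v-d_{\alpha}(F(v))|\leq\frac{\gamma}{2}|d_{\alpha}v|^{2},
\]
and $|x_{\alpha}+L|\leq2(L+W)$ on the support of $d_{\alpha}v$. By (\ref{gradients}),
\[
\langle q,Dv\rangle\geq-K\sum F(v)-\frac{6\gamma(L+W)}{W^{2}}H.
\]
Insert these two bounds and Lemma~\ref{lemma_commutator} into (\ref{split}).
\end{IEEEproof}

\section{Potential Theory} \label{sec_potential}
We first check that the energy is a Lyapunov function in every dimension. For convex $F$ and $\eta=1$, this is the known descent property of the concave-convex procedure~\cite{Yuille03}.

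\begin{lemma} \label{lemma_descent}
Let $\eta$ be admissible. Along any orbit of (\ref{DE}) the energy is non-increasing, the orbit is bounded, and all its limit points are FPs.
\end{lemma}
\begin{IEEEproof}
A superscript $+$ denotes the next iterate. Put $\delta=p^{+}-p$, which is supported in $\Omega$, and $E=\sum\{F(v^{+})-F(v)\}-\langle Aq,\delta\rangle$. On $\Omega$ we have $u^{+}-Aq=-(\eta^{-1}-1)(u^{+}-u)$. By (\ref{cocoercive}), $\langle u^{+}-u,\delta\rangle\geq\|\delta\|^{2}$. Strong convexity of $G^{*}$ now gives
\begin{equation} \label{descent}
H^{+}-H\leq\langle u^{+}-Aq,\delta\rangle-\frac{1}{2}\|\delta\|^{2}-E
\leq-\Bigl(\frac{1}{\eta}-\frac{1}{2}\Bigr)\|\delta\|^{2}-E.
\end{equation}
We always have $E\geq-\gamma\|\delta\|^{2}/2$, and $E\geq0$ if $F$ is convex. So $H$ decreases by at least a fixed positive multiple of $\|\delta\|^{2}$. Since $H\geq0$, we get $\delta\to0$.

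The form $Q$ is positive definite on the fields supported in $\Omega$, and $Q(p)\leq2H$. Hence $p(t)$ is bounded, and so are $q(t)$ and $u(t)$. Finally,
\begin{equation} \label{residual}
r^{+}=(1-\eta)r-1_{\Omega}A(q^{+}-q),\qquad \|q^{+}-q\|\leq\gamma\|\delta\|,
\end{equation}
which implies $r(t)\to0$.
\end{IEEEproof}

The same calculation applies to the damped uncoupled DE, with $V$ in place of $H$. If $\nabla F$ or $\nabla G$ is bounded, its orbits are bounded without Assumption~\ref{assumption2}. Every orbit then descends to the set of FPs, so a minimizer of $V$ over the FPs is a global minimizer.

\begin{theorem} \label{theorem1}
Suppose that Assumptions~\ref{assumption1} and \ref{assumption2} hold and that $K>K_{0}$, with $K_{0}$ given by (\ref{K0}). Then the uniform state $u\equiv\uG$ is the only FP of the coupled DE. For admissible $\eta$, the iteration (\ref{DE}) converges to it from every initial state. If $F$ is convex and $\eta=1$, the energy of the normalized system satisfies
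\begin{equation} \label{rate}
H(t)\leq H(0)\left(1+\frac{(1-K_{0}/K)^{2}}{88\gamma L^{2}}\right)^{-t}.
\end{equation}
\end{theorem}

Fix $K>c_{0}\sqrt{\gamma}$, where we take $c_{0}\geq6$, and let $L\to\infty$ with $\sqrt{L}\ll W\ll L$. The relative size $(1+2W/(2L-1))^{K}-1$ of the boundary layer tends to zero, and eventually $K>K_{0}$. So every position attains the state $\uG$, at a vanishing cost. The dimension need not be increased as another FP approaches $\uG$ in potential, or even ties with it. If $G(u)=|u|^{2}/2$ and $F$ is convex, then $\kappa=1$, and $K=5$ suffices in this limit for every gain. An example is the mean-field Potts model $F(v)=\beta^{-1}\log\sum_{a}e^{\beta v_{a}+h_{a}}$, with any $\beta>0$, any fields $h_{a}$, and any number of colors.

\begin{IEEEproof}
At a FP we have $r=0$. Proposition~\ref{proposition1} and Lemma~\ref{lemma_energy} give $Q(p)\leq2H\leq0$. Hence $p=0$, $q=0$, and $u=0$. Convergence follows from Lemma~\ref{lemma_descent}.

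For (\ref{rate}), note that (\ref{decay}) and $\sigma^{2}\geq2/3$ imply
\[
|e^{ik_{\alpha}}-1|^{2}\leq(\sigma^{-2}+4)(1-a_{\alpha}^{2})\leq\tfrac{11}{2}(1-\hat{A}^{2}).
\]
So $\|d_{\alpha}p\|^{2}\leq11H$ and $\|Dp\|^{2}\leq44K^{2}L^{2}H$. By Proposition~\ref{proposition1}, every state satisfies $\|r\|^{2}\geq(1-K_{0}/K)^{2}H/(44L^{2})$. For convex $F$ and $\eta=1$, (\ref{descent}), (\ref{cocoercive}), and (\ref{residual}) give
\[
H-H^{+}\geq\frac{\|q^{+}-q\|^{2}}{2\gamma}\geq\frac{\|r^{+}\|^{2}}{2\gamma}\geq\frac{(1-K_{0}/K)^{2}}{88\gamma L^{2}}H^{+}.
\]
Iterating this inequality proves (\ref{rate}).
\end{IEEEproof}

\section{Non-Uniform Fixed-Points}
\subsection{Regular Systems}
We now show that the restrictions in Theorem~\ref{theorem1} are needed, even for well-behaved systems.

\begin{definition}[Regular system]
A system is regular if the following hold. The functions $F$ and $G$ are smooth, with Hessians bounded above and below by positive multiples of the identity. The FP $(\uG,\vG)$ is attracting. The points $\uG$ and $\vG$ are the unique global minimizers of $V$ and $\tilde{V}$, respectively.
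\end{definition}

A regular system satisfies our two assumptions, as well as all hypotheses of \cite[Theorem~2]{Takeuchi13}. We obtain such systems by smoothing. Let $\zeta_{\epsilon}$ be a smooth even probability density supported in the ball of radius $\epsilon$.

\begin{lemma} \label{lemma_smoothing}
Let $F_{0}$ and $G_{0}$ be convex Lipschitz functions on $\R^{N}$ that vanish near the origin. Suppose that, for some $c>0$,
\begin{equation} \label{coercive}
G_{0}^{*}(p)+F_{0}^{*}(q)-p\cdot q\geq c(|p|^{2}+|q|^{2})\quad\mbox{for all }p,q\in\R^{N}.
\end{equation}
Then, for all small $\epsilon>0$, the functions $G=G_{0}*\zeta_{\epsilon}+\epsilon|\cdot|^{2}/2$ and $F=F_{0}*\zeta_{\epsilon}+\epsilon|\cdot|^{2}/2$ form a regular system with $\uG=\vG=0$.
\end{lemma}
\begin{IEEEproof}
The Hessian bounds are clear, and the uncoupled DE is $u\mapsto\epsilon^{2}u$ near the origin. The difference $G_{0}*\zeta_{\epsilon}-G_{0}$ is non-negative, uniformly $O(\epsilon)$, and zero on a fixed ball. So $G\leq G_{0}+M\epsilon|\cdot|^{2}$ for a constant $M$, and likewise for $F$. Taking conjugates, every $p$ has a decomposition $p=p'+a$ with $G^{*}(p)\geq G_{0}^{*}(p')+|a|^{2}/(4M\epsilon)$. Decompose $q=q'+b$ in the same way. For small $\epsilon$,
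\begin{align*}
G^{*}(p)+F^{*}(q)-p\cdot q
&\geq c(|p'|^{2}+|q'|^{2})+\frac{|a|^{2}+|b|^{2}}{4M\epsilon}-p'\cdot b-a\cdot q'-a\cdot b\\
&\geq\frac{c}{4}(|p|^{2}+|q|^{2}).
\end{align*}
The choice $p=\nabla G(u)$, $q=\nabla F(p)$ gives $V(u)\geq c|\nabla G(u)|^{2}/4$. This is positive for $u\neq0$, while $V(0)=0$. The argument for $\tilde{V}$ is symmetric.
\end{IEEEproof}

\subsection{No Fixed Dimension Suffices}
\begin{theorem} \label{theorem2}
For every $K\geq1$ there are a regular system with $N=K+1$ and a constant $R$ with the following property. For all $W\geq4K$ and $L\geq Rw$, the $K$-dimensional coupled DE has a non-uniform FP. Moreover, for $\eta=1$ and a non-empty open set of initial states, all limit points of the orbit are non-uniform FPs.
\end{theorem}

This system does not depend on $W$ or $L$. By Theorem~\ref{theorem1}, it has only the uniform FP in a higher dimension when $\sqrt{L}\ll W\ll L$. The trapped states constructed below are non-uniform and localized. What fails is thus uniqueness, and convergence at all positions from all initial states. We make no claim about uniform initial states or spatially averaged performance.

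The obstruction is a topological soliton of the kind introduced by Skyrme~\cite{Skyrme61}. As in lattice gauge theory~\cite{Luscher82}, a bound on the energy makes its degree well defined on the lattice.

\begin{IEEEproof}
Let $\mathbf{1}=(1,\ldots,1)\in\R^{N}$. For $R=R(K)$ large enough, there is a map $\omega$ of degree one from $\R^{K}\cup\{\infty\}$ to the unit sphere of $\R^{N}$ such that
\[
\omega(y)=\mathbf{1}/\sqrt{N}\quad\mbox{for }|y|\geq R,\qquad
|\omega(y)-\omega(y')|_{\infty}\leq\frac{|y-y'|_{\infty}}{2\sqrt{N}}.
\]
Put $h=(16K)^{-K}/8$, and choose $\beta>0$ with $\beta(2R+3)^{K}<h$.

{\em The system.} Let $\vG=\mathbf{1}$, $\uG=\mathbf{1}/N$, and
\[
G_{0}(u)=|u|_{1}-1,\qquad F_{0}(v)=\max\{|v|_{\infty}-\beta,\ \uG\cdot v\}.
\]
These functions are affine near $\uG$ and $\vG$, with gradients $\vG$ and $\uG$, respectively. The conjugate $G_{0}^{*}$ equals $1$ on $[-1,1]^{N}$ and is infinite elsewhere. The conjugate $F_{0}^{*}$ is the convex envelope of the value $\beta$ at the points $\pm e_{a}$ and the value $0$ at $\uG$. For $p\in[-1,1]^{N}$,
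\[
1+\beta\mp p_{a}\geq\beta,\qquad 1-\uG\cdot p\geq|p-\vG|^{2}/(2N).
\]
Taking convex combinations gives
\[
G_{0}^{*}(p)+F_{0}^{*}(q)-p\cdot q\geq\frac{\beta}{4N+4}\left(|p-\vG|^{2}+|q-\uG|^{2}\right).
\]
This becomes (\ref{coercive}) when $(\uG,\vG)$ is translated to the origin as in Section~II. By Lemma~\ref{lemma_smoothing}, the system
\[
G=G_{0}*\zeta_{\epsilon}+\frac{\epsilon}{2}|\cdot-\uG|^{2},\qquad F=F_{0}*\zeta_{\epsilon}+\frac{\epsilon}{2}|\cdot-\vG|^{2}
\]
is regular for small $\epsilon$. We keep the untranslated coordinates. The formulas for $U$ and $H$ are unchanged, because $G^{*}(\vG)=F(\vG)=1$ and the linear terms cancel.

On $[-1,1]^{N}$ we have $U(v)\geq-G(0)-F(v)\geq1-|v|_{\infty}-O(\epsilon)$. Fix $\epsilon\leq1/3$ so small that $U(v)\geq1/8$ for $|v|_{\infty}\leq3/4$. Both $\nabla F$ and $\nabla G$ then map $[-2,2]^{N}$ into itself.

{\em The degree.} Let $\mathcal{P}$ be the set of fields $p$ with values in $[-2,2]^{N}$, equal to $\vG$ outside $\Omega$, and with $H<hw^{K}$. For $p\in\mathcal{P}$, the field $v=Ap$ satisfies $|d_{\alpha}v|_{\infty}\leq4/w$. If $|v|_{\infty}\leq1/2$ at one site, then $|v|_{\infty}\leq3/4$ on at least $(w/(16K))^{K}$ sites. By (\ref{energy_bounds}), this would force $H\geq hw^{K}$. So $|v|_{\infty}>1/2$ everywhere.

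Since $4K/w\leq1/2$, the multilinear interpolation of $v$ has no zero on $\R^{K}$. It is constant outside a compact set, so $v/|v|$ has a degree. This degree is locally constant on $\mathcal{P}$, and it is zero for the uniform field.

Let $p\in\mathcal{P}$ and $\eta=1$. The function
\[
p'\mapsto\sum\{G^{*}(p')-F(v)-q\cdot(Ap'-v)\}
\]
is convex, is at least the energy of $p'$, and equals the energy at $p'=p$. The next iterate $p^{+}$ minimizes it under the boundary condition. So the whole segment from $p$ to $p^{+}$ lies in $\mathcal{P}$. Hence the DE preserves $\mathcal{P}$ and the degree. By Lemma~\ref{lemma_descent}, the orbit has limit points, and they are FPs in $\mathcal{P}$ of the same degree.

{\em The initial state.} Define $p(x)$ by clipping each entry of $2\sqrt{N}\omega(x/w)$ to $[-1,1]$. Then $p(x)=\vG$ for $|x|\geq Rw$. For any $y\in\R^{K}$, there is an index $a$ with $|\omega_{a}(y/w)|\geq1/\sqrt{N}$. For this index, $p_{a}(x)=\operatorname{sign}\omega_{a}(y/w)$ whenever $|x-y|_{\infty}\leq w$. So the interpolated field satisfies $v_{a}(y)=\operatorname{sign}\omega_{a}(y/w)$.

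It follows that the linear homotopy from $v$ to $\omega(\cdot/w)$ avoids zero, so the degree is one. It also follows that $|v|_{\infty}=1$ everywhere. Since $G\geq G_{0}$ and $F\geq F_{0}$, each site contributes at most $1-F_{0}(v)\leq\beta$ to $H$. Sites with $|x|_{\infty}\geq(R+1)w$ contribute zero. Thus $H\leq\beta(2R+3)^{K}w^{K}<hw^{K}$, and $p$ is an interior point of $\mathcal{P}$. As $\nabla G$ is a homeomorphism of $\R^{N}$, a neighborhood of $p$ gives the required open set of states.
\end{IEEEproof}

\subsection{Sharpness of the Condition}
\begin{theorem} \label{theorem3}
Fix $K\geq1$ and $\gamma$. Let $W$ be sufficiently large in terms of $K$ and $\gamma$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\gamma>(160K)^{2}$ and $L\geq W^{3/2}(\log W)^{2}$;
\item[(b)] $\gamma>1$ and $L\geq W^{2}(\log W)^{2}$.
\end{itemize}
Then there is a regular system of gain at most $\gamma$, depending on $K$, $W$, and $L$, whose coupled DE with $\eta=1$ has an attracting non-uniform FP.
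\end{theorem}

For example, let $L=\lceil W^{7/4}\rceil$ and $W\to\infty$. All regular systems of gain at most $\gamma$ have a unique FP if $K>4\sqrt{\gamma}$, and not all of them do if $K<\sqrt{\gamma}/160$. The critical dimension is therefore of order $\sqrt{\gamma}$. We do not determine the constant. Part~(b) reflects lattice pinning~\cite{Keener87}. Its hypothesis $\gamma>1$ cannot be lowered, since the DE is a contraction for $\gamma<1$.

For the proof, we prescribe the FP first and then fit $F$ and $G$ to it. Conditions (\ref{cond1}) and (\ref{cond2}) below are the usual conditions for convex interpolation~\cite{Taylor17}. Condition (\ref{cond3}) controls the potential. Subscripts $x,y$ denote lattice sites.

\begin{lemma} \label{lemma_interpolation}
Let $p\neq0$ be a field supported in $\Omega$, and let $q$ be a finitely supported field. Put $u=1_{\Omega}Aq$ and $v=Ap$. Let $J$ be an orthogonal matrix, and let $\mu,c>0$. Suppose that finitely supported functions $\Phi,\Psi:\Z^{K}\to\R$ satisfy, for all $x,y$,
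\begin{align}
\Phi_{y}-\Phi_{x}-u_{x}\cdot(p_{y}-p_{x})&\geq\frac{\mu}{2}|p_{y}-p_{x}|^{2}, \label{cond1}\\
\Psi_{y}-\Psi_{x}-v_{x}\cdot(q_{y}-q_{x})&\geq\frac{\mu}{2}|q_{y}-q_{x}|^{2}, \label{cond2}\\
\Phi_{x}+\Psi_{y}-p_{x}\cdot q_{y}&\geq\frac{\mu}{2}|p_{x}-Jq_{y}|^{2}+c(|p_{x}|^{2}+|q_{y}|^{2}). \label{cond3}
\end{align}
Then, for every $\gamma>\mu^{-2}$, some regular system of gain at most $\gamma$ has an attracting non-uniform FP of the coupled DE.
\end{lemma}
\begin{IEEEproof}
Choose $\mu'\in(\gamma^{-1/2},\mu)$. By (\ref{cond1}), $\Phi_{x}$ depends only on $p_{x}$. Let $h$ be the convex envelope of the finitely many values $h_{x}=\Phi_{x}-\mu'|p_{x}|^{2}/2$ at the points $p_{x}$. Put $G_{0}=(h+\mu'|\cdot|^{2}/2)^{*}$. This function is convex and Lipschitz, and its gradient is $1/\mu'$-Lipschitz. By (\ref{cond1}),
\[
h_{y}-h_{x}-(u_{x}-\mu'p_{x})\cdot(p_{y}-p_{x})\geq\frac{\mu-\mu'}{2}|p_{y}-p_{x}|^{2}.
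\]
So $u'-\mu'p_{x}$ is a subgradient of $h$ at $p_{x}$ for all $u'$ near $u_{x}$. In other words, $\nabla G_{0}=p_{x}$ near $u_{x}$. Taking a distant site $x$ shows that $G_{0}$ vanishes near the origin. Define $F_{0}$ in the same way from $q$ and $\Psi$, so that $\nabla F_{0}=q_{x}$ near $v_{x}$.

Every $\bar{p}$ in the domain of $G_{0}^{*}$ is the mean of $p_{x}$ for a random site $x$ such that $G_{0}^{*}(\bar{p})=\E\Phi_{x}-\frac{\mu'}{2}\E|p_{x}-\bar{p}|^{2}$. Represent $\bar{q}$ in the domain of $F_{0}^{*}$ by an independent random site $y$. Independence gives
\[
\E|p_{x}-Jq_{y}|^{2}\geq\E|p_{x}-\bar{p}|^{2}+\E|q_{y}-\bar{q}|^{2}.
\]
Averaging (\ref{cond3}) therefore yields (\ref{coercive}). Lemma~\ref{lemma_smoothing} provides a regular system of gain at most $(1/\mu'+\epsilon)^{2}\leq\gamma$.

On a neighborhood of the state $u$ that does not depend on the small parameter $\epsilon$, its coupled DE is the affine map
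\[
u'\mapsto u+\epsilon1_{\Omega}A^{2}(p+\epsilon u').
\]
This contraction has a FP within $O(\epsilon)$ of $u$. Finally, $u\neq0$ because $\nabla G_{0}(u)=p\neq0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theorem3}]
The profile has slowly varying entries, which identify the position. In case (a) it also has oscillating entries, which resist compression.

We measure positions in units of $w$. The lattice becomes $w^{-1}\Z^{K}$, and $Af(x)=\E f(x+Z)$, with $Z$ uniform on $w^{-1}[-W:W]^{K}$. This formula also defines $A$ on functions on $\R^{K}$. Put
\[
\theta=(W\log W)^{-1/2}\ \mbox{ in case (a)},\qquad
\theta=W^{-1}(\log W)^{-1/2}\ \mbox{ in case (b)}.
\]
In both cases $\theta L/w\geq(\log W)^{3/2}/3$. We call $\{|\theta x|\leq3\}$ the core. All implied constants depend only on $K$, and $o(1)$ refers to $W\to\infty$.

{\em Step 1: slow entries.} Fix a smooth, radial, radially non-increasing function $s\geq0$ on $\R^{K}$, supported in the unit ball and not identically zero. Let $f=(1-\Delta)^{-1}s$. This function is positive and radial, and it tends to zero at infinity with all its derivatives.

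The strong maximum principle for $\partial_{1}f$ on the half-space $\{X_{1}>0\}$ shows that the radial derivative of $f$ is negative away from the origin. Also $\Delta f(0)=f(0)-s(0)<0$, because $f(0)$ is an average of $s$ against a positive density. Hence $\ell=(f,\nabla f)$ is an injective immersion into $\R^{K+1}$. It never vanishes and tends to zero at infinity. By compactness, there is $c_{1}>0$ such that
\begin{equation} \label{separation}
|\ell(X)-\ell(Y)|\geq c_{1}\min(|X-Y|,1)\quad\mbox{for }|X|\leq3,\ Y\in\R^{K}.
\end{equation}

Let $b=\E Z_{1}^{2}/2\in[1/27,1/24]$, $m=1+b\theta^{2}$, and $A_{\theta}f(X)=\E f(X+\theta Z)$. The operator $\mathcal{R}=(m-1)(m-A_{\theta})^{-1}$ is convolution with a probability measure. Put $\bar{s}=(s,\nabla s)$ and $\ell_{\theta}=\mathcal{R}\bar{s}$. Taylor's formula gives $(m-A_{\theta})\ell=(m-1)\bar{s}+O(\theta^{4})$ in $C^{2}(\R^{K})$. Therefore $\ell_{\theta}=\ell+O(\theta^{2})$ in $C^{2}(\R^{K})$, and (\ref{separation}) holds for $\ell_{\theta}$ with $c_{1}/2$. The operator $\mathcal{R}$ multiplies each function $e^{\pm X_{\alpha}/2}$ by $4/3+o(1)$. Comparing $|\bar{s}|$ with these functions gives
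\begin{equation} \label{tail}
|\ell_{\theta}(X)|=O(e^{-|X|_{\infty}/2}).
\end{equation}

Set $P_{0}(x)=\theta^{-1}\ell_{\theta}(\theta x)$. Then $AP_{0}=mP_{0}+g_{0}$, with $g_{0}(x)=-b\theta\bar{s}(\theta x)$. The vector field $-b(s\nabla f+\nabla^{2}f\,\nabla s)$ is smooth, radial, and supported in the unit ball. So it is the gradient of a smooth function $\varphi_{0}$ supported there, and
\begin{equation} \label{force0}
g_{0}\cdot\partial_{\beta}P_{0}=\theta(\partial_{\beta}\varphi_{0})(\theta x)+O(\theta^{3}).
\end{equation}
In case (b), put $P=P_{0}$, $g=g_{0}$, $J=I$, $\Lambda=mI$, and $\varphi=0$, and go to Step~3.

{\em Step 2: oscillating entries.} In case (a), let $n=2K+3$ and $\delta=1/(4n)$. Write $a(k)=\E\cos kZ_{1}$. For $j\in[1:n-1]$, put
\[
k_{j}=2\pi j(1-\delta),\qquad t_{j}=2(1-j/n),\qquad
\mu_{j}=(-1)^{j+1}a(k_{j}),\qquad \nu_{j}=(-1)^{j}k_{j}a'(k_{j}).
\]
As $W\to\infty$, the function $a(k)$ and its derivative converge to $\sin(k/2)/(k/2)$ and its derivative. So
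\[
\mu_{j}\to\frac{\sin\pi j\delta}{\pi j(1-\delta)},\qquad \nu_{j}-\mu_{j}\to\cos\pi j\delta.
\]
Since $\pi j\delta\leq\pi/4$, we have $\mu_{j}\geq\delta/2$ and $\nu_{j}\geq1/2$ for large $W$. Thus $\nu:=\sum_{j}t_{j}\nu_{j}\geq(n-1)/2=K+1$.

Fix a smooth function $\rho\geq0$, independent of $W$ and supported in the ball of radius $2$, with $\rho^{2}\geq2|\varphi_{0}|$. Identify $\mathbb{C}$ with $\R^{2}$, and let $P_{1}$ have the entries
\[
P_{\alpha j}(x)=\sqrt{t_{j}}\,\rho(\theta x)e^{ik_{j}x_{\alpha}},\qquad \alpha\in[1:K],\ j\in[1:n-1].
\]
Put $P=(P_{0},P_{1})$. Let $J$ and $\Lambda$ be the diagonal matrices that equal $1$ and $m$ on the slow entries, and $(-1)^{j+1}$ and $\mu_{j}$ on the entry $(\alpha,j)$. Define $g=JAP-\Lambda P$. Its slow part is $g_{0}$. Expanding $\rho$ and using $\E[Z_{\alpha}e^{ikZ_{\alpha}}]=-ia'(k)$, we find
\[
g_{\alpha j}(x)=i\theta\sqrt{t_{j}}\,\frac{\nu_{j}}{k_{j}}(\partial_{\alpha}\rho)(\theta x)e^{ik_{j}x_{\alpha}}+O(\theta^{2}).
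\]
Hence $\sum_{\alpha,j}g_{\alpha j}\cdot\partial_{\beta}P_{\alpha j}=\theta\nu(\rho\,\partial_{\beta}\rho)(\theta x)+O(\theta^{2})$. With $\varphi=\varphi_{0}+\nu\rho^{2}/2$, this and (\ref{force0}) give
\begin{equation} \label{force}
g\cdot\partial_{\beta}P=\theta(\partial_{\beta}\varphi)(\theta x)+O(\theta^{2}),\qquad \varphi\geq\frac{K}{2}\rho^{2}.
\end{equation}

{\em Step 3: the boundary.} In both cases $JAP=\Lambda P+g$ and $g=O(\theta)$. The functions $g$, $\varphi(\theta\,\cdot)$, and $P_{1}$ are supported in the core, whose lattice points lie in $\Omega$.

Let $e$ be the lattice function, with slow entries only, that equals $-P_{0}$ outside $\Omega$ and satisfies $e=m^{-2}A^{2}e$ in $\Omega$. It exists by the contraction principle, and $\sup|e|\leq\sup_{\Omega^{c}}|P_{0}|$. Put $e'=Ae/m$. By (\ref{tail}), both $\sup|e|$ and $\sup|e'|$ decay faster than any power of $W$. Define
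\[
p=P+e,\qquad q=J(P+e').
\]
Then $p\neq0$ is supported in $\Omega$, and on the whole lattice
\[
u=1_{\Omega}Aq=\Lambda p+g,\qquad v=Ap=\Lambda q+Jg.
\]
The second identity shows that $q$ is finitely supported. Set
\[
\Phi_{x}=\tfrac{1}{2}p_{x}\cdot\Lambda p_{x}+\varphi(\theta x),\qquad
\Psi_{x}=\tfrac{1}{2}q_{x}\cdot\Lambda q_{x}+\varphi(\theta x).
\]
In case (a), take $\mu=\delta/8\geq1/(160K)$. In case (b), fix $\mu\in(\gamma^{-1/2},1)$. In both cases $\gamma>\mu^{-2}$, and the eigenvalues of $\Lambda$ exceed $\mu$ by a margin independent of $W$.

{\em Step 4: conditions (\ref{cond1}) and (\ref{cond2}).} Let $x\neq y$ be lattice points, and put $z=p_{y}-p_{x}$ and $d=|x-y|\geq1/w$. The left-hand side of (\ref{cond1}) equals $z\cdot\Lambda z/2+E$, where
\[
E=\varphi(\theta y)-\varphi(\theta x)-g(x)\cdot z.
\]
It suffices to show that $E=o(1)|z|^{2}$ uniformly. If neither point is in the core, then $E=0$. Otherwise, (\ref{separation}) and the smallness of $e$ give $|z|\geq(c_{1}/4)\min(d,1/\theta)$.

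In case (b), $E=O(\theta|z|)=O(\theta w)|z|^{2}$, and $\theta w\to0$. In case (a), the second derivatives of $P$ are bounded. So (\ref{force}) and Taylor's formula give
\[
E=O(\theta^{2}d+\theta d^{2}+\sup|e|)=O(\theta^{2}w+\theta+w^{2}\sup|e|)\,d^{2}=o(1)d^{2}.
\]
This settles the range $d\leq1/\theta$. For $d>1/\theta$, we use $|p|=O(1/\theta)$ to get $E=O(1)=O(\theta^{2})|z|^{2}$. The proof of (\ref{cond2}) is the same, with $z=J(q_{y}-q_{x})$ and $e'$ in place of $e$.

{\em Step 5: condition (\ref{cond3}).} Let $p'$ and $q'$ be the slow parts of $p_{x}$ and $q_{y}$. Their contribution to the left-hand side of (\ref{cond3}) is
\[
\frac{1}{2}|p'-q'|^{2}+\frac{m-1}{2}(|p'|^{2}+|q'|^{2}).
\]
This proves (\ref{cond3}) in case (b). In case (a), the Fej\'er kernel $1+\sum_{j}t_{j}\cos j\psi$ is non-negative for every real $\psi$. Together with (\ref{force}), this gives
\begin{align*}
-P_{1}(x)\cdot JP_{1}(y)
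&=\rho(\theta x)\rho(\theta y)\sum_{\alpha,j}t_{j}(-1)^{j}\cos k_{j}(x_{\alpha}-y_{\alpha})\\
&\geq-K\rho(\theta x)\rho(\theta y)\geq-\varphi(\theta x)-\varphi(\theta y).
\end{align*}
The remaining contribution to (\ref{cond3}) is therefore at least
\[
\frac{\delta}{4}\left(|P_{1}(x)|^{2}+|P_{1}(y)|^{2}\right)
\geq\frac{\mu}{2}|P_{1}(x)-P_{1}(y)|^{2}+\frac{\delta}{8}\left(|P_{1}(x)|^{2}+|P_{1}(y)|^{2}\right).
\]
So (\ref{cond3}) holds with $c=\min\{(m-1)/2,\delta/8\}$. Lemma~\ref{lemma_interpolation} completes the proof.
\end{IEEEproof}

\end{document}
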